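# Optimal Regression Trees in Fixed Dimension: The Exact Constant for MISE and the Exact Exponent for ISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression trees with axis-parallel splits and cell means as predictions are studied under random design. In every dimension $d$, the smallest excess mean integrated squared error (MISE) of a fixed tree is $(\Phi+o(1))n^{-2/(d+2)}$ for an explicit $\Phi$, and the optimal side lengths are identified. Trees that depend on the sample have smaller integrated squared error (ISE). In every dimension they lower the constant. With Gaussian errors, and any fixed $d$ above an absolute threshold, they achieve the rate $n^{-6/(3d+2)+o(1)}$, and this exponent is optimal. For twice continuously differentiable regression functions, a tree computed from the data alone realizes both gains.

**Keywords:** Regression Trees; Partitioning Estimators; Data-Dependent Partitions; Honesty; Exact Asymptotics.

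**JEL codes:** C14; C38.

## 1 Introduction

A regression tree cuts the covariate space into boxes and predicts by the average response in each box (Breiman et al. 1984). Mohlin (2018) asks how accurate the best such tree is. His Theorems 1 and 2 give a locally optimal cell size and an excess squared error of order $n^{-2/3}$. They concern trees that are fixed before the sample is drawn and whose cells have comparable probabilities. Their bias expansion uses the volume of a cell where its side lengths should appear, so it is valid only for $d=1$.

This paper removes these restrictions. Theorem 1 solves the problem for fixed trees in every dimension, with the exact constant. Theorem 2 shows that the best fixed tree is beaten by a tree that depends on the sample. Theorem 3 is the main result. For Gaussian errors and every sufficiently large fixed $d$, it determines the optimal rate over *all* trees, which is $n^{-6/(3d+2)+o(1)}$ rather than $n^{-2/(d+2)}$. Theorem 4 obtains these gains without knowledge of the distribution.

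The exponent has a simple explanation. A box with $k$ observations can be cut in about $k$ places. A well-placed cut adds an error of order $k^{-1/2}$ to the sum of the responses in each piece, where a typical cut adds $k^{1/2}$. If every cut is well placed, the squared error of a cell mean falls from $k^{-1}$ to $k^{-3}$. Balancing this against the squared bias $(k/n)^{2/d}$ gives the rate.

The difficulty is that $d$ is fixed and every covariate may matter. With probability bounded away from zero, a given box has no well-placed cut near its middle in any direction. The tree must avoid all such boxes, on polynomially many branches, while shortening all sides at the same speed.

The closest result for fixed trees is due to Tan et al. (2022). For additive models with $s$ relevant covariates they obtain the order $n^{-2/(s+2)}$, with unmatched constants, for honest trees, whose partition is independent of the averaged responses. Cattaneo and Farrell (2013) expand the MISE for partitions that are not locally adaptive, and Kogure (1987) finds the exact optimum for univariate histograms. The product of partial derivatives in $\Phi$, and the use of locally regular grids, come from the noise-free approximation theory of Cohen and Mirebeau (2009) and Babenko et al. (2011). For data-dependent trees, Donoho (1997), Chatterjee and Goswami (2021) and Xu et al. (2026) prove oracle inequalities. Their benchmarks charge at least order $1/n$ per cell, so they give no rate faster than that of the best fixed tree.

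The proof of Theorem 3 draws on ideas from percolation. Angel et al. (2014) tile a square by dyadic rectangles that are independently available. Here the available boxes are dependent, are not dyadic, and must stay close to cubes. We use hierarchies of separated defects, as in Sznitman (2012), and a multi-scale evasion strategy of the kind used for the angel game by Kutz (2005) and Bollobás and Leader (2006). The idea of fitting a tree to another estimator, used in Theorem 4, is that of Breiman and Shang (1996).

## 2 Model

### 2.1 Data

The sample consists of $n$ independent copies of $(X,Y)$, where $X\in[0,1]^d$ and
$$Y=m(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0 .$$
Throughout, $m$ is Lipschitz and $\mathbb E[|\varepsilon|^3\mid X]$ is bounded. The density $f$ of $X$ and the variance $\sigma^2(x)=\mathrm{Var}(Y\mid X=x)$ are continuous and strictly positive on the cube. Errors are called *Gaussian* if $\varepsilon\sim N(0,\sigma^2)$ independently of $X$.

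### 2.2 Trees

A *box* is a product of intervals. A tree $\tau$ is a finite partition of the cube into boxes of positive volume, called *cells*, obtained by repeatedly cutting a box into its parts with $x_j\le t$ and $x_j>t$. Sizes and shapes are unrestricted.

A box $C$ has side lengths $h_j(C)$, volume $|C|$ and probability $p(C)$. It contains $N(C)$ observations, with average error $\bar\varepsilon(C)$. The mean and variance of $m(X)$ given $X\in C$ are $\mu(C)$ and $V(C)$.

### 2.3 Prediction Error and Optimality

As in Mohlin (2018), the prediction $\hat y(C)$ is the average response in $C$, or the overall average $\bar Y$ if $C$ is empty. Write $\hat y_\tau(x)$ for the prediction at $x$. The ISE in excess of the irreducible part $\mathbb E\sigma^2(X)$ is
$$L(\tau)=\int(\hat y_\tau-m)^2f=\sum_{C\in\tau}p(C)\left\{V(C)+(\hat y(C)-\mu(C))^2\right\}.\tag{1}$$
The tree may be chosen before or after the sample is drawn. This gives the optimal values
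$$\mathcal M_n=\inf_\tau\mathbb E L(\tau),\qquad \mathcal I_n=\mathbb E\inf_\tau L(\tau).$$
No honest tree has expected loss below $\mathcal M_n$, and no tree at all has expected loss below $\mathcal I_n$. The second infimum is unchanged if split points are required to be rational, so it is measurable.

## 3 Results

### 3.1 Preliminary Results

The two terms in (1) have the following local behaviour. All proofs are in the appendix.

**Lemma 1** *Let $m$ be differentiable at $x$, and let $C=C_n$ be non-random boxes containing $x$ whose diameters tend to zero. Put $U(C)=\mathbb E(\hat y(C)-\mu(C))^2$.*

*(a) $V(C)=\frac1{12}\sum_j(\partial_jm(x))^2h_j(C)^2+o\big(\sum_jh_j(C)^2\big)$.*

*(b) If $np(C)\to\infty$, then $np(C)U(C)\to\sigma^2(x)$.*

*(c) If $np(C)$ is bounded and $m(x)\ne\mathbb EY$, then $\liminf U(C)>0$.*

### 3.2 *MISE*-Optimal Trees

At points where $m$ is differentiable, hence almost everywhere, define
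$$w(x)=\left(\frac{6\sigma^2(x)}{f(x)}\prod_{j=1}^d|\partial_jm(x)|\right)^{1/(d+2)},\qquad\text{and let}\qquad \Phi=\frac{d+2}{12}\int w^2f .$$

**Theorem 1** *For every $d\ge1$, $n^{2/(d+2)}\mathcal M_n\to\Phi$. If non-random trees $\tau_n$ satisfy $n^{2/(d+2)}\mathbb EL(\tau_n)\to\Phi$, and $C_n(x)$ is the cell of $\tau_n$ containing $x$, then*
$$n^{1/(d+2)}h_j(C_n(x))\longrightarrow \frac{w(x)}{|\partial_jm(x)|},\qquad j=1,\dots,d,\tag{2}$$
*in measure on $\{w>0\}$.*

Thus $m$ changes by the same amount along every side of an optimal cell.

### 3.3 *ISE*-Optimal Trees

#### 3.3.1 The Constant

Whenever $\Phi>0$, dependence on the sample gives a first-order gain.

**Theorem 2** *There is an absolute constant $\gamma>0$ such that, for every $d\ge1$,*
$$\limsup_{n\to\infty} n^{2/(d+2)}\mathcal I_n\le\Big(1-\frac{\gamma}{d+2}\Big)\Phi .$$

#### 3.3.2 The Exponent

In higher dimensions the gain is a power of $n$.

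**Theorem 3** *There is an absolute constant $d_0$ with the following property. Suppose that errors are Gaussian, and fix $d$ and $\eta>0$.*

*(a) If $d\ge d_0$, then with probability $1-O(n^{-2})$ there is a tree $\tau$ with non-empty cells and*
$$\sup_x\,(\hat y_\tau(x)-m(x))^2\le n^{-6/(3d+2)+\eta}.$$
*Moreover, $\mathcal I_n\le n^{-6/(3d+2)+o(1)}$.*

*(b) If $d\ge1$, $m\in C^1([0,1]^d)$, and no partial derivative of $m$ has a zero, then with probability tending to one every tree satisfies $L(\tau)\ge n^{-6/(3d+2)-\eta}$.*

*Under both sets of conditions, $\mathcal I_n=n^{-6/(3d+2)+o(1)}$.*

#### 3.3.3 A Feasible Tree

The trees in Theorems 2 and 3(a) depend on the unobserved errors. They can be replaced by a tree that minimizes an estimate of $L$.

**Definition 1** *Let $\tilde m$ be the piecewise affine least squares estimator on a regular grid of $\lceil n^{1/(d+4)}\rceil^d$ cubes, truncated at $\pm\log n$. Let $\tilde f$ be the histogram of the covariates on a regular grid of $\lceil\log n\rceil^d$ cubes. In a fixed enumeration of the trees with rational split points, let $\hat\tau$ be the first that minimizes $\int(\hat y_\tau-\tilde m)^2\tilde f$ to within $1/n$.*

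The predictions of $\hat\tau$ are ordinary cell means. Only the choice of partition uses $\tilde m$.

**Theorem 4** *If $m\in C^2([0,1]^d)$, then*
$$\sqrt{\mathbb EL(\hat\tau)}\le(1+o(1))\sqrt{\mathcal I_n}+O\big(n^{-2/(d+4)}\log^2n\big).$$
*Consequently Theorem 2 holds with $\mathbb EL(\hat\tau)$ in place of $\mathcal I_n$. If also $d\ge d_0$ and errors are Gaussian, then $\mathbb EL(\hat\tau)\le n^{-6/(3d+2)+o(1)}$.*

## 4 Discussion

For $d=1$, formula (2) gives the width $\{6\sigma^2/(nf\,m'^2)\}^{1/3}$. This is formula (13) of Mohlin (2018), with the squared relative distance from $x$ to the centre of its cell replaced by its average $1/12$. For $d\ge2$ and $\Phi>0$, Theorem 1 shows that fixed trees cannot have integrated error $O(n^{-2/3})$.

The rate in Theorem 3 is the rate of fixed trees with $d$ replaced by $d-4/3$. It equals the minimax rate $n^{-2\beta/(2\beta+d)}$ of Stone (1982) at smoothness $\beta=3d/(3d-4)>1$. A single tree with cell means can therefore profit from smoothness beyond the Lipschitz level. Theorem 4 also shows that the lower bound of Tan et al. (2022) fails without honesty, even for a linear model of fixed dimension in which every covariate is relevant.

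These results have limits. The value of $d_0$ given by the proof is extremely large. For $d<d_0$, under the conditions of Theorem 3(b), we show only that the optimal exponent lies between $2/(d+2)$ and $6/(3d+2)$. The tree $\hat\tau$ is defined by a global search, and no claim is made about greedy algorithms.

## 5 Conclusion

Minimizing MISE and minimizing ISE over regression trees are asymptotically different problems. The first has an explicit solution in every dimension. The second has a smaller value, by a power of $n$ when the dimension is large, and its value can be approached from the data. Finding the least possible $d_0$ remains open.

## References

Angel, O., Holroyd, A. E., Kozma, G., Wästlund, J. and Winkler, P. (2014), 'The phase transition for dyadic tilings', *Transactions of the American Mathematical Society* **366**, 1029–1046.

Babenko, Y., Leskevich, T. and Mirebeau, J.-M. (2011), 'Sharp asymptotics of the $L_p$ approximation error for interpolation on block partitions', *Numerische Mathematik* **117**, 397–423.

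Bollobás, B. and Leader, I. (2006), 'The angel and the devil in three dimensions', *Journal of Combinatorial Theory, Series A* **113**, 176–184.

Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984), *Classification and Regression Trees*, Wadsworth.

Breiman, L. and Shang, N. (1996), Born again trees. Technical report, University of California, Berkeley.

Cattaneo, M. D. and Farrell, M. H. (2013), 'Optimal convergence rates, Bahadur representation, and asymptotic normality of partitioning estimators', *Journal of Econometrics* **174**, 127–143.

Chatterjee, S. and Goswami, S. (2021), 'Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees', *Annals of Statistics* **49**, 2531–2551.

Cohen, A. and Mirebeau, J.-M. (2009), Adaptive and anisotropic piecewise polynomial approximation, *in* 'Multiscale, Nonlinear and Adaptive Approximation', Springer.

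Donoho, D. L. (1997), 'CART and best-ortho-basis: a connection', *Annals of Statistics* **25**, 1870–1911.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002), *A Distribution-Free Theory of Nonparametric Regression*, Springer.

Kogure, A. (1987), 'Asymptotically optimal cells for a histogram', *Annals of Statistics* **15**, 1023–1030.

Kutz, M. (2005), 'Conway's angel in three dimensions', *Theoretical Computer Science* **349**, 443–451.

Mohlin, E. (2018), Asymptotically optimal regression trees. Working Paper 2018:12, Department of Economics, Lund University.

Nelson, E. (1973), 'The free Markoff field', *Journal of Functional Analysis* **12**, 211–227.

Stone, C. J. (1982), 'Optimal global rates of convergence for nonparametric regression', *Annals of Statistics* **10**, 1040–1053.

Sznitman, A.-S. (2012), 'Decoupling inequalities and interlacement percolation on $G\times\mathbb Z$', *Inventiones Mathematicae* **187**, 645–706.

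Tan, Y. S., Agarwal, A. and Yu, B. (2022), 'A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds', *Proceedings of Machine Learning Research* **151**, 9663–9685.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Xu, Z., Ghosh, S. and Tan, Y. S. (2026), On the statistical optimality of optimal decision trees. arXiv:2603.05340.

## 6 Appendix

The letters $c$ and $K$ denote positive constants that may change from line to line. The symbols $O$ and $o$ refer to $n\to\infty$ with everything else fixed.

### 6.1 Proofs: Preliminaries

**Proof of Lemma 1.** On $C$, the function $m$ differs from its linearization at $x$ by $o(\operatorname{diam}C)$, and $f=(1+o(1))f(x)$. This gives (a). Writing $p=p(C)$ and $N=N(C)$, we have
$$U(C)=\mathrm{Var}(Y\mid X\in C)\,\mathbb E[N^{-1};N\ge1]+(1-p)^n\,\mathbb E[(\bar Y-\mu(C))^2\mid N=0].$$
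The variance tends to $\sigma^2(x)$, and the last expectation tends to $(\mathbb EY-m(x))^2$. This gives (c). Part (b) follows from
$$\frac{(1-e^{-np})^2}{np}\le\mathbb E[N^{-1};N\ge1]\le\frac1{np}+\frac3{(np)^2}.$$
The lower bound is Cauchy–Schwarz. The upper bound uses $\frac1N\le\frac1{N+1}+\frac3{(N+1)(N+2)}$. The same formulas give $U(C)\le K/(np)$ uniformly when $1/n\le p\le1/2$. ■

### 6.2 Proofs: *MISE*-Optimality

**Proof of Theorem 1.** Put $\rho=n^{-1/(d+2)}$ and, for $t\in(0,\infty)^d$,
$$\psi_x(t)=\frac1{12}\sum_j(\partial_jm(x))^2t_j^2+\frac{\sigma^2(x)}{f(x)\prod_jt_j}.$$
The arithmetic–geometric mean inequality, followed by minimization over $\prod_j t_j$, gives $\psi^*(x):=\inf\psi_x=(d+2)w(x)^2/12$. If $w(x)>0$, then $\psi_x$ has compact sublevel sets and the unique minimizer $t_j^*=w/|\partial_jm|$.

*Upper bound.* There are functions $t(x)$, constant on the cubes of a dyadic grid, with $\int\psi_x(t(x))f$ arbitrarily close to $\Phi$. To obtain one, choose measurably a near-minimizer in $[1/K,K]^d$, with $K$ large, and approximate it almost everywhere by its dyadic averages.

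Fix such a function. Divide each dyadic cube into a regular grid with sides $(1+o(1))\rho t_j$ and an even number of cells along the first axis. The result is a tree. By (1), Lemma 1 and bounded convergence, it satisfies $\rho^{-2}\mathbb EL\to\int\psi_x(t(x))f$.

*Lower bound.* Let $\tau_n$ be any non-random trees. In each cell, divide every side longer than $\sqrt\rho$ into equal parts of length in $[\sqrt\rho/2,\sqrt\rho]$. Let $C_n'(x)\subset C_n(x)$ be the resulting box containing $x$, and put
$$g_n(x)=\rho^{-2}\{V(C'_n(x))+U(C_n(x))\}.$$
Refinement reduces the average within-cell variance, so $\int g_nf\le\rho^{-2}\mathbb EL(\tau_n)$.

Almost every $x$ with $w(x)>0$ has $m(x)\ne\mathbb EY$, since $\nabla m=0$ almost everywhere on a level set. Take such an $x$, and a subsequence along which $g_n(x)$ is bounded. By Lemma 1(a), the sides of $C_n'(x)$ are $O(\rho)$, so eventually $C'_n(x)=C_n(x)$. By Lemma 1(c), $np(C_n(x))\to\infty$. Hence
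$$g_n(x)=(1+o(1))\,\psi_x\big(h(C_n(x))/\rho\big).\tag{3}$$
Thus $\liminf g_n\ge\psi^*$ almost everywhere, and Fatou's lemma gives the lower bound.

If $\rho^{-2}\mathbb EL(\tau_n)\to\Phi$, then $g_n\to\psi^*$ in $L^1$, because $(\psi^*-g_n)_+\to0$ boundedly. Every subsequence therefore has a further subsequence that converges almost everywhere. Along it, (3) forces $h(C_n(x))/\rho\to t^*(x)$ almost everywhere on $\{w>0\}$. This proves (2). ■

### 6.3 Proofs: *ISE*-Optimality

#### 6.3.1 The Constant

**Proof of Theorem 2.** Take the tree built above from $t(\cdot)$, and pair adjacent cells along the first axis. In each pair, put the common face at the fraction $u=1/2$ or $u=2/3$, whichever gives the smaller loss.

Consider the pair containing a point $x$ at which $m$ is differentiable. Changing $u$ from $1/2$ to $2/3$ raises $n\sum p(C)V(C)$ by $b+o(1)$, where $b=f(\partial_1m)^2t_1^2\prod_jt_j/18$. By Lyapunov's central limit theorem, the two values of $n\sum p(C)(\hat y(C)-\mu(C))^2$ converge jointly in law to
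$$\sigma^2(x)\left\{\beta(1)^2+\frac{(\beta(u)-u\beta(1))^2}{u(1-u)}\right\},\qquad u=\tfrac12,\tfrac23,$$
where $\beta$ is Brownian motion. Their difference is $\sigma^2(\xi^2-\xi'^2)$, with $\xi,\xi'$ standard normal and of correlation $1/\sqrt2$. Fatou's lemma gives
$$\limsup\rho^{-2}\mathcal I_n\le\int\psi_x(t(x))f-\int\frac{\mathbb E(\sigma^2(\xi^2-\xi'^2)-b)_+}{2\prod_jt_j}.$$
Let the first integral tend to $\Phi$. Along a subsequence, $t\to t^*$ almost everywhere on $\{w>0\}$. At $t^*$ we have $b=\sigma^2/3$ and $\sigma^2/(2\prod_j t_j)=w^2f/12$. A second use of Fatou's lemma proves the theorem with $\gamma=\mathbb E(\xi^2-\xi'^2-1/3)_+>0$. ■

#### 6.3.2 The Exponent: Upper Bound

The proof of Theorem 3(a) uses Lemmas 2–6. Lemmas 2 and 3 show that most boxes can be cut without disturbing their average error. Lemmas 4 and 5 show that the remaining boxes can all be avoided. Lemma 6 controls the shapes.

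**Parameters.** Scale so that $\sigma=1$. First fix a large absolute constant $\lambda$ that is the fourth power of an integer. Then take $d$ large, and finally let $n\to\infty$. In this subsection $c$ and $K$ may depend on $\lambda$ but on nothing else. Put
$$\ell=\lceil\log d\rceil,\quad B=\ell^6,\quad a=\lceil\log_{3/2}B\rceil,\quad P=aB^3,\quad\kappa=B^{-12},\quad q=\lambda^{5/4},$$
$$\theta_i=\exp(-\ell^2\lambda^i),\qquad J_i=d^{i+2},\qquad T_i=(5\lambda)^i\qquad(i\ge0).$$
Thus $a\le K\log\ell$ and $2^a\le B^2$, while $P$ and $1/\kappa$ are bounded by powers of $\ell$. Fix $0<\eta<1/(3d+2)$ and an integer $i^*$ with $J_{i^*}\ge(4d+10)/\eta$. Let
$$k=n^{2/(3d+2)},\qquad\delta=k^{-1/2}n^\eta<1,\qquad h_0=1/\lceil(n/k^3)^{1/d}\rceil .$$
A box is *admissible* if its sides are at most $2h_0$ and its volume is at least $kn^{-1-\eta/2}$. A cut of a box $A$ is *neutral* if both pieces $A'$ satisfy
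$$|\bar\varepsilon(A')-\bar\varepsilon(A)|\le\delta/N(A').$$

**Standard facts.** With probability $1-O(n^{-2})$, no two observations share a coordinate value and
$$|N(A)-np(A)|=O\big(\sqrt{np(A)\log n}+\log n\big)\quad\text{uniformly over boxes }A.\tag{4}$$
This follows by bracketing with boxes on a grid of mesh $n^{-2}$ and using Bernstein's inequality. We condition on such a design. Boxes select at most $n^{2d}$ non-empty subsets of the sample, so with probability $1-O(n^{-2})$,
$$\bar\varepsilon(A)=O\big(\sqrt{\log n/N(A)}\big)\quad\text{uniformly over non-empty boxes }A.\tag{5}$$

A *white noise* with control measure $Q$ is a centred Gaussian process on boxes with covariance $Q(A\cap A')$. Suppose that $Q$ has mass at most 2. Let $S_v$ be the largest difference between the values of the process on two boxes, possibly empty, with $Q(A\triangle A')\le v\le2$. Boxes have VC dimension $2d$, so Dudley's entropy bound and Borell's inequality (see van der Vaart and Wellner 1996) give
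$$\mathbb ES_v\le K\sqrt{dv\log(K/v)},\qquad\Pr(S_v>\mathbb ES_v+u\sqrt v)\le e^{-u^2/2}.\tag{6}$$
The second inequality holds for any finite supremum of centred, jointly Gaussian variables with variances at most $v$.

Let $W$ be Lebesgue white noise on the unit cube. Let $\phi_R$ be the increasing coordinatewise affine map of the cube onto $R$, and let $Z_R(A)$ be the sum of the errors in $\phi_R(A)$ divided by $\sqrt{np(R)}$. Functions on boxes carry the supremum norm. By (4) and continuity of $f$, the control measure of $Z_R$ is within $o(1)$ of Lebesgue measure on boxes, uniformly over admissible $R$. Together with (6), this shows that $Z_R$ converges weakly to $W$ along any sequence of admissible boxes.

**Steps.** A real function has $J$ *swings of height* $b$ on an interval if, at some $2J$ increasing points of the interval, it is alternately at most $-b$ and at least $b$. Let $A_{j,t}$ be the lower piece of $A$ when side $j$ is cut at the fraction $t$. For a function $z$ on boxes, put
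$$z_{A,j}(t)=z(A_{j,t})-t\,z(A).$$
Thus $|A|^{-1/2}W_{A,j}$ is a standard Brownian bridge.

A *step* uses one *leading* coordinate and a *pool* of $P$ other coordinates. It is a tree of depth $a+1$. In each of the first $a$ rounds, every current box is cut in a pool coordinate at a fraction in $[1/3,3/4]$. In the last round it is cut in the leading coordinate at a fraction in $[\kappa,3/4]$. These are the *permitted* cuts.

View a step in the unit cube as a game. In each round the player names a permitted coordinate $j$ and an interval $I$ of permitted fractions. An opponent then picks a fraction in $I$ and one of the two pieces. The player *wins for* $z$ if she can ensure that, in every round, $z_{A,j}$ has $J_0$ swings of height $\theta_0$ on $I$, where $A$ is the current box.

Let $F_0$ be the set of $z$ for which she does not win, or for which $\|z\|>d$. For $i\ge1$, let $F_i$ be the set of $z$ such that, on some interval $I\subset[0,3/4]$, some $z_{A,j}$ has $J_{i-1}$ swings of height $\theta_{i-1}$ but does not have $J_i$ swings of height $\theta_i$.

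**Lemma 2** *Let $b_0=B$ and $b_i=d^{i+1}$ for $i\ge1$. Then $\Pr(\operatorname{dist}(W,F_i)<\theta_i)\le e^{-b_i}$ for all $i\ge0$.*

**Proof of Lemma 2.** *The case $i=0$.* For rounds $r=1,\dots,a+1$, put $v_r=d^{-12(a+2-r)}$. Let $t_r=1/3$ for $r\le a$, and $t_{a+1}=\kappa$. Call a standard bridge *$r$-open* if its first zero $\zeta$ after $t_r$ is at most $2/3$, and it has $J_0$ swings of height $\sqrt{v_r}/d^3$ on $[\zeta,\zeta+v_r]$.

The arcsine law gives
$$\Pr(\zeta>2/3)=\tfrac2\pi\arcsin\sqrt{t_r/(2-2t_r)}\le\sqrt{t_r}.$$
Given $\zeta\le2/3$, the next stretch of length $v_r$ has density at most 2 with respect to Brownian motion. The time Brownian motion needs for $J$ swings of height $b$ is distributed as the hitting time of $(4J-1)b$. It exceeds $v$ with probability at most $4Jb/\sqrt v$. So a bridge fails to be $r$-open with probability at most $\sqrt{t_r}+8/d$. This is at most $2/3$ for $r\le a$, and at most $2\sqrt\kappa$ for $r=a+1$.

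We grow $B$ reference trees of depth $a$. Reserve a separate set of $B^2$ pool coordinates for each tree and each round. In round $r$, cut each current box $A$ at $\zeta$ in the first reserved coordinate $j$ for which $|A|^{-1/2}W_{A,j}$ is $r$-open. If there is none, record a failure and bisect the first reserved coordinate.

For an uncut coordinate $j$, the function $1_A(x)(1\{x_j\le t\}-t)$ is orthogonal to every function that does not involve $x_j$. Given the earlier rounds, the $B^2$ bridges examined at a box are therefore independent and standard. A failure occurs somewhere with probability at most $B2^a(2/3)^{B^2}$.

For the same reason, the reference trees are independent of the bridges in the leading coordinate. Condition on the trees and choose one leaf $A_o$ from each, $o=1,\dots,B$. The standardized leading bridges of these leaves have the form
$$\sqrt{|A_o|}\,\beta+\sqrt{1-|A_o|}\,\beta_o ,$$
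where $\beta$ is the leading bridge of the whole cube. The bridges $\beta,\beta_1,\dots,\beta_B$ are independent and standard, because the functions $1$ and $1_{A_o}-|A_o|$ are mutually orthogonal. Also $|A_o|\le(2/3)^a\le1/B$.

The hypercontractive inequality of Nelson (1973) states that, for $0\le v\le1/(B-1)$,
$$\big\|\mathbb E[g(\sqrt v\beta+\sqrt{1-v}\beta_o)\mid\beta]\big\|_{L^B}\le\|g(\beta)\|_{L^2}.$$
By conditioning on $\beta$ and applying Hölder's inequality, the probability that none of the chosen leaves is $(a+1)$-open is at most $(2\sqrt\kappa)^{B/2}$. There are at most $B^{2B}$ choices of leaves. So, outside an event of probability $(\sqrt2/B)^B$, some reference tree has only open leaves.

The player follows that tree. In round $r$ she names its coordinate and its interval $[\zeta,\zeta+v_r]$. No coordinate is cut twice on a branch, so the current box $A'$ and the reference box $A$ satisfy
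$$|A'\triangle A|\le\sum_{r'<r}v_{r'}\le2v_rd^{-12}.$$
The same holds for $A'_{j,t}$ and $A_{j,t}$. By (6), outside an event of probability $e^{-cd^2}$, we have $\|W\|\le d-1$, and $W$ differs by at most $2\sqrt{v_r}d^{-5}$ on all such pairs, for every $r$. If $\|z-W\|<\theta_0$, then
$$|z_{A',j}-W_{A,j}|\le2\theta_0+4\sqrt{v_r}\,d^{-5}.$$
The swings of $W_{A,j}$ have height at least $\sqrt{v_r}d^{-4}$, since $|A|\ge3^{-a}\ge d^{-2}$. Also $\theta_0\le\sqrt{v_1}d^{-5}$, since $a\le K\log \ell$. Hence $z\notin F_0$. The exceptional probabilities sum to less than $e^{-B}$.

*The case $i\ge1$.* Suppose that $\|z-W\|<\theta_i$ and that $(A,j,I)$ witnesses $z\in F_i$. Round $A$ outwards to $A'$, and $I$ inwards to $I'$, on the grid of mesh $1/\lceil\theta_i^{-3}\rceil$. By (6), such roundings change $W$ by at most $\theta_i$, outside an event of probability $\exp(-c/(d\theta_i))$. Then, on $I'$, the function $W_{A',j}$ has $J_{i-1}$ swings of height $H=\theta_{i-1}/2$, but not $J_i$ swings of height $b=5\theta_i$. There are at most $\theta_i^{-7d}$ triples $(A',j,I')$.

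Brownian motion started at $b$ reaches $H$ before $-b$ with probability at most $2b/H$. A passage from $-H$ to $H$ therefore contains fewer than $J_i$ swings of height $b$ with probability at most $2J_ib/H$. Successive passages are independent. On $[0,3/4]$ a bridge has density at most 2 with respect to Brownian motion. Each triple thus has probability at most
$$2(20J_i\theta_i/\theta_{i-1})^{J_{i-1}}\le\theta_i^{J_{i-1}/2}.$$
Since $J_{i-1}=d^{i+1}\ge d^2$, a union bound completes the proof. ■

**Moves.** Divide the coordinates into five groups $G_1,\dots,G_5$ whose sizes differ by at most one. For a box $R$, put
$$s_j=\log\frac1{h_j(R)},\qquad e_j=\Big\lfloor\log_2\frac1{h_j(R)}\Big\rfloor,\qquad u_g=\frac{d}{5|G_g|\ell^3}\sum_{j\in G_g}s_j .$$
The *position* of $R$ is $y(R)=(\lfloor u_g\rfloor-\lfloor u_5\rfloor)_{g\le4}\in\mathbb Z^4$. Distances in $\mathbb Z^4$ are in the supremum norm.

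For a step of *type* $g$ in $R$, order $G_g$ by increasing $e_j$, breaking ties by index. The first coordinate leads and the next $P$ form the pool. A step raises $\sum_js_j$ by an amount between $1$ and $\ell$, so repeated steps of type $g$ can raise $\lfloor u_g\rfloor$ by exactly one, stopping as soon as it changes.

A *move* does this either for one group $g\le4$, or in turn for the four groups other than $g$. It increases or decreases the $g$-th entry of the position by one, and leaves the other entries unchanged. Along any branch it makes at most $K\ell^3$ cuts and raises $\sum_j s_j$ by at most $K\ell^3$. A *$T$-descendant* of $R$ is a box that can result from at most $T$ moves with any permitted cuts. This includes $R$ itself, and does not depend on the errors.

Call $R$ *$i$-flawed* if $Z_R\in F_i$. For $i=0$ this means that $Z_R\in F_0$ for the leading coordinate and pool of at least one type. Call $R$ *flawed* if it is $i$-flawed for some $i\le i^*$.

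**Lemma 3** *With probability $1-O(n^{-2})$, every admissible box that is not flawed allows a step of each type in which all cuts are neutral.*

**Proof of Lemma 3.** Order the $N$ observations of a box by one coordinate. Let $S_r$ be the partial sums of their errors, and $D_r=S_r-rS_N/N$. Put $H=\sqrt k\,n^{-\eta/2}$ and $J=J_{i^*}$. We first show that, with the stated probability and for all boxes and coordinates, every index interval on which $D$ has $J$ swings of height $H$ contains an index with $|D_r|\le\delta$.

Fix the set of observations, the coordinate and the first swing point. There are at most $dn^{2d+1}$ choices. The event $|S_N|\le\delta/2$ is independent of $D$ and has probability at least $1/n$. At the cost of a factor $n$, it therefore suffices to bound the probability that the random walk $S$, starting from a negative value, makes $J$ positive excursions reaching $H/2$ without visiting $[-\delta/2,\delta/2]$.

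The normal distribution has increasing hazard rate. So whenever the walk crosses zero, the overshoot is conditionally stochastically smaller than $|N(0,1)|$. Each new positive excursion thus starts in $(0,\delta/2]$ with probability at least $\delta/4$. The overshoots at its two ends have conditional means at most one, so by optional stopping it reaches $H/2$ with probability at most $4/H$.

It follows that an excursion reaches $H/2$, with no earlier excursion starting in $(0,\delta/2]$, with probability at most
$$\sum_{r\ge0}(1-\delta/4)^r\frac4H=16n^{-\eta/2}.$$
By the strong Markov property, the total failure probability is at most $dn^{2d+2}(16n^{-\eta/2})^J=O(n^{-2})$.

Now let $R$ be admissible and not flawed, and follow a winning strategy for $Z_R$. Suppose it names $(j,I)$ at $A$. Since $Z_R\notin F_1\cup\dots\cup F_{i^*}$, the function $(Z_R)_{A,j}$ has $J$ swings of height $\theta_{i^*}$ on $I$. With $N_t=N(\phi_R(A_{j,t}))$ and $N=N_1$,
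$$\sqrt{np(R)}\,(Z_R)_{A,j}(t)=D_{N_t}+(N_t/N-t)S_N .$$
The last term is $o(\sqrt{np(R)})$, by (4) and $\|Z_R\|\le d$. Also $H=o(\sqrt{np(R)})$. So $D$ has $J$ swings of height $H$ on the corresponding indices, and $|D_{N_t}|\le\delta$ for some $t\in I$. The cut at $t$ is neutral. The strategy continues in both pieces, since the opponent could have chosen either. ■

**Cascades.** Call $R$ *obstructed* if, in some move from $R$, some step can begin at a flawed box. The *$i$-block* of $R$ is $\lfloor y(R)/\lambda^i\rfloor\in\mathbb Z^4$.

A *cascade* of order 0 is a single box, which is both its root and its only *tip*. A cascade of order $i+1$ with root $R$ consists of $q$ cascades of order $i$, whose tips it inherits. Their roots must be $2T_{i+1}$-descendants of $R$. The $i$-blocks of these roots must be within $3\lambda$ of that of $R$, and at least 20 apart from each other.

Call $R$ *$i$-obstructed* if it is the root of a cascade of order $i$ whose tips are all obstructed. Every box is *0-safe*. A box $R$ is *$(i+1)$-safe* if it is $i$-safe and has no $i$-obstructed $T_{i+1}$-descendant whose $i$-block is within $\sqrt\lambda$ of that of $R$.

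**Lemma 4** *Take a box $R$ and a target $i$-block that differs from that of $R$ by a unit coordinate vector. There is a rule for choosing at most $T_i$ successive moves such that, whatever permitted cuts are made, every branch ends in the target. If $R$ is not $i$-obstructed, every final box is $i$-safe. If in addition $R$ is $i$-safe, no move starts from an obstructed box.*

**Proof of Lemma 4.** For $i=0$, make one move. Suppose the lemma holds for $i$, and consider a target $(i+1)$-block. Let $v$ be the $i$-block of $R$. Join $v$ to each of the $\lambda^3$ $i$-blocks on the far face of the target by a shortest nearest-neighbour path that stays within distance one of the straight segment. Call these paths *lanes*. Each has length at most $5\lambda$, so the rule for $i$ follows it in at most $T_{i+1}$ moves. If $R$ is $(i+1)$-obstructed, take any lane.

Otherwise, mark each $i$-block within $3\lambda$ of $v$ that contains an $i$-obstructed $2T_{i+1}$-descendant of $R$. There are no $q$ marked blocks at mutual distance at least 20, so at most $39^4q$ blocks are marked.

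A block farther than $\sqrt\lambda$ from $v$ lies on at most $K_0\lambda^{3/2}$ lanes, where $K_0$ does not depend on $\lambda$. Indeed, it determines the end of the lane up to a distance of order $\sqrt\lambda$. Likewise, any block is within $\sqrt\lambda$ of at most $K_0\lambda^{3/2}$ ends. For large $\lambda$ we have $2\cdot39^4K_0\lambda^{11/4}<\lambda^3$. So some lane has no marked block farther than $\sqrt\lambda$ from $v$, and there is no marked block within $\sqrt\lambda$ of its end. Follow this lane.

Its last leg starts in an unmarked block, so the final boxes are $i$-safe. Their $T_{i+1}$-descendants are $2T_{i+1}$-descendants of $R$, so they are also $(i+1)$-safe.

If $R$ is $(i+1)$-safe, no leg starts from an $i$-obstructed box. Near $v$ this follows from safety, and elsewhere from the choice of lane. By induction along the lane, every leg also starts from an $i$-safe box. Hence no move starts from an obstructed box. ■

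Let $i_n$ be the least integer with $q^{i_n}\ge(\log n)^{1.1}$. Since $5\lambda\le q^{0.9}$, we have
$$T_{i_n}=o(\log n).\tag{7}$$

**Lemma 5** *With probability $1-O(n^{-2})$, no box with sides at most $h_0$ and volume at least $k/n$ is $i_n$-obstructed.*

**Proof of Lemma 5.** Suppose such a box is the root of a cascade of order $i_n$ with obstructed tips. For each tip choose a flawed box that obstructs it. By (7), these boxes are admissible. For some $i\le i^*$, at least a fraction $2^{-i-1}$ of them are $i$-flawed. We can therefore select
$$M=\lceil2^{-i-1}q^{i_n-i}\rceil$$
$i$-flawed boxes from distinct subcascades of order $i$. Put $\omega=\theta_i^3$.

*Counting.* Let $\chi_i$ be the largest power of two not exceeding $\theta_i^3/(4d)$. The *$i$-label* of a box consists of its integers $e_j$ and the box obtained by rounding side $j$ outwards to multiples of $\chi_i2^{-e_j}$. The relative enlargements of the sides sum to at most $\theta_i^3$.

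The root has $n^{O(1)}$ possible 0-labels. Given the 0-label of a box, a permitted cut leads to at most $\exp(K\ell^2)$ possible 0-labels. A move, or part of one, therefore leads to at most $\exp(K\ell^5)$. The whole cascade and its flawed boxes are reached from the root by at most
$$q^{i_n}+\sum_{r<i_n}2T_{r+1}q^{i_n-r}\le Kq^{i_n}\le K(2q)^iM$$
moves in total. For $i=0$, record also the type responsible for each selected flaw. For $i\ge1$, each 0-label has at most $\exp(Kd\ell^2\lambda^i)$ refinements to an $i$-label.

The logarithm of the number of possible lists of selected labels is thus at most $K\ell^5M$ for $i=0$, and at most $K\{\ell^5(2q)^i+d\ell^2\lambda^i\}M$ for $i\ge1$. For large $d$ it is at most $Mb_i/8$, for every $i$.

*Separation.* Fix a list, and let $R_1,\dots,R_M$ be its rounded boxes in order of decreasing volume. The tips of a cascade of order $r$ have positions within $4\lambda^r$ of its root. A flawed box has position within one of its tip. So two selected boxes that come from different order-$r$ parts of one cascade of order $r+1$ have positions at least $9\lambda^r$ apart.

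Some $u_g$ then differs between them by at least $3\lambda^r$. Hence $\sum_j|s_j-s'_j|\ge\ell^3\lambda^r$, even after rounding. Any two boxes satisfy
$$|R\cap R'|\le\sqrt{|R||R'|}\,\exp\Big(-\tfrac12\sum_j|s_j-s_j'|\Big).$$
For each $\alpha\le M$ it follows that
$$\sum_{\alpha'\ne\alpha}\frac{|R_\alpha\cap R_{\alpha'}|}{\sqrt{|R_\alpha||R_{\alpha'}|}}\le\sum_{r\ge i}q^{r+1}e^{-\ell^3\lambda^r/2}\le\omega .$$
Now $M$ is at most a power of $\log n$, and $np(R_\alpha)$ is at least a power of $n$. By (4) and continuity of $f$, for large $n$,
$$\sum_{\alpha'\ne\alpha}\frac{N(R_\alpha\cap R_{\alpha'})}{n\sqrt{p(R_\alpha)p(R_{\alpha'})}}\le K\omega,\qquad\sum_{\alpha'>\alpha}\frac{N(R_\alpha\cap R_{\alpha'})}{np(R_\alpha)}\le K\omega.\tag{8}$$

*Decoupling.* Define $\tilde Z_\alpha$ like $Z_{R_\alpha}$, but replace the errors in $\bigcup_{\alpha'>\alpha}R_{\alpha'}$ by fresh independent copies, separately for each $\alpha$. The processes $\tilde Z_\alpha$ are independent, and each has the law of $Z_{R_\alpha}$. Let $\Delta_\alpha$ be the supremum of $\|Z_R-\tilde Z_\alpha\|$ over all boxes $R$ with the $\alpha$-th label.

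For such an $R$, the value $Z_R(A)$ equals $Z_{R_\alpha}(A')$ times a factor within $K\omega$ of one, where $A'$ is a box with $|A'\triangle A|\le K\omega$. By (8), $Z_{R_\alpha}-\tilde Z_\alpha$ is a white noise of mass at most $K\omega$. Thus each variable $Z_R(A)-\tilde Z_\alpha(A)$ has variance at most $K\omega$, and (6) gives
$$\mathbb E\Delta_\alpha\le K\sqrt{d\omega\log(1/\omega)}\le\theta_i/8 .$$
The coefficients of such a variable on the original errors vanish outside $R_\alpha$, and are at most $K/\sqrt{np(R_\alpha)}$ in absolute value. By (8), a signed sum of one such variable for each $\alpha$ has variance at most $KM\omega$. Since $\sum_\alpha\Delta_\alpha$ is the supremum of these sums, Borell's inequality gives
$$\Pr\Big(\sum_\alpha\Delta_\alpha>M\theta_i/4\Big)\le e^{-cM/\theta_i}\le e^{-Mb_i}.$$

Outside this event, at least half of the $\Delta_\alpha$ are at most $\theta_i/2$. If every label in the list belongs to an $i$-flawed box, then at least half of the $\tilde Z_\alpha$ are within $\theta_i/2$ of $F_i$. For $i=0$, the label and recorded type determine the leading coordinate and pool that define $F_0$.

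By weak convergence and Lemma 2, each of these independent events has probability at most $2e^{-b_i}$ for large $n$. The list therefore has probability at most
$$e^{-Mb_i}+2^M(2e^{-b_i})^{M/2}\le2e^{-Mb_i/4}.$$
Sum over lists and over $i\le i^*$. Since $Mb_i\ge q^{i_n}\ge(\log n)^{1.1}$, the sum is $O(n^{-2})$. ■

**Lemma 6** *Along any sequence of steps starting from a cube, the numbers $s_j$ within each group differ by at most a constant that depends only on $d$.*

**Proof of Lemma 6.** Fix a group $G$ and count only steps of its type. Let $\bar s$ be the $(P+1)$-th smallest $s_j$ in $G$. It never decreases. The coordinates used in a step have $s_j\le\bar s+1$ at its start, so $\max_Gs_j\le\bar s+2\ell$ always.

Suppose $\bar s$ rises by $\Delta$ over $t$ steps. At least $|G|-P$ coordinates then rise by at least $\Delta-2\ell$, so $(|G|-P)(\Delta-2\ell)\le t\ell$. For large $d$ we have $P\ell/(|G|-P)\le\kappa$. Hence $P\Delta\le2P\ell+t\kappa$.

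Let $\Gamma=\sum_{j\in G}(\bar s-s_j)_+$, a sum with at most $P$ non-zero terms. A step raises $\Gamma$ by at most $P$ times the rise in $\bar s$. If $\Gamma>2P$, the leading coordinate has $s_j\le\bar s-1$ and rises by at least $\kappa$, so this bound improves by $\kappa$. Summing from the last time at which $\Gamma\le2P$ gives $\Gamma\le2P+2P\ell+1$. ■

**Proof of Theorem 3(a).** Work on the event where (4), (5) and the conclusions of Lemmas 3 and 5 hold. Start with the grid of cubes of side $h_0$, all of which have position zero. Apply Lemma 4 with $i=i_n$ to every current cell of volume at least $k/n$, and repeat until none remains. Let the targets alternate between a fixed neighbour of the zero block and the zero block. In moves from unobstructed boxes, use the neutral cuts of Lemma 3. In other moves, use any permitted cuts.

Each step divides the volume by at least $e$. By (7), one application of Lemma 4 divides it by at most $n^{o(1)}$. So every box that occurs is admissible and contains at least $kn^{-o(1)}$ observations, and each branch below the grid has $O(\log n)$ cuts.

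Positions remain $O(T_{i_n})$, so the five group averages of the $s_j$ differ by $o(\log n)$. By Lemma 6, every final cell $C$ has
$$\operatorname{diam}C\le(k/n)^{1/d}n^{o(1)}=k^{-3/2}n^{o(1)}.$$

By Lemma 5, no application starts from an $i_n$-obstructed box. After the first application all boxes are therefore $i_n$-safe, and all later cuts are neutral. At that point each box contains $k^3n^{o(1)}$ observations, so by (5) its average error is at most $k^{-3/2}n^{o(1)}$ in absolute value. Adding the effects of the neutral cuts gives
$$|\bar\varepsilon(C)|\le k^{-3/2}n^{o(1)}+O(\log n)\,\delta k^{-1}n^{o(1)}=k^{-3/2}n^{\eta+o(1)}.$$
Since $m$ is Lipschitz, $\sup_x(\hat y_\tau(x)-m(x))^2\le k^{-3}n^{2\eta+o(1)}$. Here $k^{-3}=n^{-6/(3d+2)}$, the number $\eta$ is arbitrarily small, and no condition on $d$ involved $\eta$.

On the exceptional event use the tree with one cell. Its loss is at most $2\mathrm{Var}(m(X))+2(\bar Y-\mathbb EY)^2$, so this event contributes $O(1/n)$ to $\mathcal I_n$. ■

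#### 6.3.3 The Exponent: Lower Bound

**Proof of Theorem 3(b).** Constants may now depend on the model and on $\eta$, which we take in $(0,1)$. Keep $k=n^{2/(3d+2)}$ and put $v=n^{-1-\eta}$.

Every box of probability at most $v$ lies in one of $n^{O(1)}$ fixed boxes of probability at most $2v$. Each of these contains more than $Q$ observations with probability at most $(2n^{-\eta})^Q$. For a suitable constant $Q$ we may therefore condition on a design in which $p(C)\le v$ implies $N(C)\le Q$. By slicing, $N(C)\le2Qp(C)/v$ whenever $p(C)>v$.

In each coordinate, $m$ is monotone with slope bounded away from zero. Conditioning on the other coordinates gives $V(C)\ge c(\operatorname{diam}C)^2$. For non-empty cells, $|\bar\varepsilon(C)|\le|\hat y(C)-\mu(C)|+K\operatorname{diam}C$. Every tree, with loss $L$, thus satisfies
$$\sum_Cp(C)^{1+2/d}+\sum_{N(C)>0}p(C)\bar\varepsilon(C)^2\le KL.\tag{9}$$
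The empty cells share one prediction, and $m(X)$ has a bounded density. Their total probability is therefore at most $KL^{1/3}$.

Suppose that some tree has $L\le k^{-3}n^{-6\eta}$. Call a set of $N\ge1$ observations *accurate* if its average error is at most $n^{-\eta}N^{-3/2}$ in absolute value. We obtain three bounds from (9).

1. Cells with $p>k/n$ have total probability at most $KLk^3=o(1)$. Their number is $o(n/k)$.
2. Non-empty inaccurate cells with $v<p\le k/n$ have $\bar\varepsilon^2\ge cn^{-5\eta}(np)^{-3}$. Their total probability is at most $Kn^{-\eta}$. Each contributes at least $cn^{-1-5\eta}k^{-2}$ to (9), so their number is $o(n/k)$.
3. Cells that are empty, or inaccurate with $p\le v$, have total probability at most $KL^{1/3}+Kn^{2\eta}L=o(vn/k)$.

Discard the cells of the third kind. By these bounds, $M\ge n/(2k)$ cells remain, and all but $o(M)$ of them are accurate.

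Delete each cut that has no remaining cell on one side, together with that side's subtree, and extend the other cuts. This gives a tree with $M$ cells $C'$, each containing one remaining cell $C$, and $\sum p(C'\setminus C)=o(vM)$. Apart from at most $\eta M/4$ exceptions, $C$ is accurate and $p(C'\setminus C)\le v$. In that case the observations in $C'$ become accurate after the removal of at most $Q$ extreme observations at each of the $2d$ faces.

We show that such a tree is unlikely to exist. For a fixed set of $N$ observations there are at most $(Q+1)^{2d}$ such removals. Each non-empty result has at least $N/(1+2dQ)$ members. Since the errors are Gaussian, some result is accurate with probability at most $Kn^{-\eta}/N$. These events are independent for disjoint sets.

The allocation of observations to $M$ cells is determined by the shape of the tree, the split coordinates and the $M$ cell counts. The first two allow at most $(4d)^M$ choices, and the set of exceptions at most $2^M$. Summing over its count, an exceptional cell contributes a factor of at most $n$. Every other cell contributes at most $\sum_{N\le n}Kn^{-\eta}/N\le Kn^{-\eta}\log n$. The total probability is at most
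$$\sum_{M\ge1}\Big\{8d\,n^{\eta/4}\big(Kn^{-\eta}\log n\big)^{1/2}\Big\}^M\longrightarrow0 .$$
Replacing $\eta$ by $\eta/6$ completes the proof. ■

#### 6.3.4 A Feasible Tree

**Proof of Theorem 4.** Let $\|\cdot\|$ now denote the norm of $L^2(f)$. Theorem 11.3 of Györfi et al. (2002) states the following. If $|m|\le b$, the least squares estimator over a linear space $\mathcal F$ of dimension $D$, truncated at $\pm b$, has expected squared error at most
$$K\max\{\sup_x\sigma^2(x),b^2\}\frac{D(1+\log n)}n+8\inf_{g\in\mathcal F}\|g-m\|^2 .$$
With Taylor's theorem this gives $\mathbb E\|\tilde m-m\|^2=O(n^{-4/(d+4)}\log^3n)$.

By Bernstein's inequality and uniform continuity, $\sup|\tilde f/f-1|=o(1)$ outside an event of probability $O(n^{-3})$ that is determined by the design. Outside that event, the definition of $\hat\tau$ and the triangle inequality give
$$\|\hat y_{\hat\tau}-m\|\le(1+o(1))\Big\{\inf_\tau\|\hat y_\tau-m\|+2\|\tilde m-m\|+n^{-1/2}\Big\}.$$
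Every squared prediction is at most the sum of the squared responses, whose conditional mean given the design is $O(n)$. The exceptional event therefore contributes $O(n^{-2})$ to $\mathbb EL(\hat\tau)$. Minkowski's inequality gives the stated bound.

The two consequences follow from Theorems 2 and 3(a), since $4/(d+4)>2/(d+2)$ for every $d$, and $4/(d+4)>6/(3d+2)$ for $d\ge3$. ■
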